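# The Lower-Level Second-Order Condition in Multiobjective Bilevel Programs: A Multiplier Rule for Two Objectives and a Counterexample for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiobjective bilevel program that has no upper-level constraints and whose lower-level solutions are locally characterized by the Karush-Kuhn-Tucker (KKT) condition. Ye (2011) asserted that, under the lower-level second-order sufficient condition, a local solution is M-stationary for any closed preference. We determine how far this is true. For continuously differentiable objectives and linearly independent active lower-level constraint gradients, the assertion holds for all closed preferences on $R^N$ if and only if $N\le2$. For convex preferences it holds for every $N$. Our counterexample has three linear objectives, a piecewise linear utility, and a convex lower-level problem over an orthant; it has a global solution that is not even C-stationary. The positive results require neither lower-level convexity nor an error bound. They extend to the Mangasarian-Fromovitz constraint qualification if the second-order condition is assumed at every multiplier and stationarity is claimed at some multiplier. They extend to Lipschitz objectives if the Clarke generalized gradient replaces the limiting subdifferential. None of these three provisos can be dropped.

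*Key words:* multiobjective optimization; preference; bilevel program; M-stationarity; second-order sufficient condition; fixed point

*MSC2020 subject classification:* Primary: 90C29, 90C46; secondary: 90C33, 49J52

## 1. Introduction

Let $\prec$ be a nonreflexive preference on $R^N$. We study the problem

$$\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t. } y\in S(x),$$

where $S(x)$ is the set of global solutions of

$$(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t. } g(x,y)\le0 .$$

Here $F\colon R^{n+m}\to R^N$ is locally Lipschitz, and $f\colon R^{n+m}\to R$ and $g\colon R^{n+m}\to R^p$ are $C^2$. We write $z=(x,y)$. A feasible point $\bar z$ is a local solution if no feasible $z$ near $\bar z$ satisfies $F(z)\prec F(\bar z)$.

**Definition 1.1.** Let $l(r):=\{w: w\prec r\}$. Following Mordukhovich [11, Definition 5.55], we call $\prec$ *closed* around $\bar r$ if

- (H1) $r\in\overline{l(r)}$ for all $r$ near $\bar r$;
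- (H2) $w\in\overline{l(r)}$ and $r\prec s$ imply $w\prec s$.

We call it *convex* around $\bar r$ if $\overline{l(r)}$ is convex for all $r$ near $\bar r$.

The Pareto preference has both properties, as does the preference given by any nonzero closed convex pointed cone. All preferences below are closed around $F(\bar z)$.

Let $L(z,u):=f(z)+\langle u,g(z)\rangle$. The KKT approach replaces (BLPP) by

$$\text{(KP)}\qquad \min_{z,u}\ F(z)\quad\text{s.t. } \nabla_yL(z,u)=0,\quad g(z)\le0,\quad u\ge0,\quad\langle u,g(z)\rangle=0 .$$

Suppose that the lower-level problem satisfies the linear independence constraint qualification (LICQ) and the *strong* second-order condition. Then its KKT system is strongly regular (Robinson [13]), and local solutions of (KP) are M-stationary; see Outrata [12] and, for general preferences, Ye and Zhu [20]. Ye [18, Theorem 3.1(II)(iv)] asserts much more. If the KKT condition characterizes $S(x)$ near $\bar z$, then the *ordinary* second-order sufficient condition (SOSC) at a multiplier $\bar u$ is said to make $(\bar z,\bar u)$ M-stationary. No LICQ is assumed, and the closed preference is arbitrary.

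A small example shows that some restriction is needed. With $y=(s,\tau)$, consider

$$\min\ s-x\quad\text{s.t. } (s,\tau)\in\arg\min\{\tau:\ s^2/2\le\tau,\ \ x^2+(s-x)^4\le\tau\}.\tag{1}$$

The lower-level problem is convex and satisfies the Slater condition. Since $S(x)=\{(x,x^2)\}$, the origin is a global solution. Its multipliers are the vectors $u\ge0$ with $u_1+u_2=1$, and SOSC holds whenever $u_1>0$. However, $\nabla_xg$ and $\nabla_x\nabla_yL$ vanish at the origin. For every multiplier, the $x$-component of the stationarity equation therefore reads $-1=0$.

The proof in [18] deduces an error bound for (KP) from a stability estimate of Hager and Gowda [7]. Such an estimate bounds the distance to the KKT set at $\bar x$ at the cost of a term $\|x-\bar x\|$, which an error bound does not allow. Nonunique multipliers are a known source of trouble: Adam et al. [1] and Gfrerer and Ye [5] give KKT reformulations that violate weak constraint qualifications at every multiplier. One might therefore expect that adding LICQ repairs the assertion. We show that this depends on the number of objectives.

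- For $C^1$ objectives and under LICQ, the assertion holds for all closed preferences on $R^N$ **if and only if $N\le2$** (Corollary 3.1).
- If $N\le2$ or the preference is convex, LICQ can be weakened to the Mangasarian-Fromovitz constraint qualification (MFCQ). SOSC is then required at every multiplier, and stationarity holds at some multiplier. For Lipschitz objectives the rule holds with the Clarke generalized gradient (Theorem 3.1).
- Under LICQ and SOSC, even C-stationarity can fail for three linear objectives. It can also fail for one piecewise linear objective if the limiting subdifferential is used (Theorem 3.2).

Among earlier results without LICQ, Dempe [4] gives conditions in terms of directional derivatives of the solution map under a strong second-order condition. Gfrerer and Ye [6] give sharp multiplier rules for one smooth objective and constraints $g$ independent of $x$. They assume 2-nondegeneracy of $g$ and a constraint qualification for the equilibrium constraint. Theorem 3.1 needs no such qualification, and it applies in cases where the Guignard condition for (KP), in its form for complementarity constraints, fails (Remark 3.3).

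Our proof uses Brouwer's theorem. Its use for multiplier rules is classical (see Halkin [8]), and Harder [10] uses a related topological argument to combine multipliers of complementarity-constrained programs. In optimal control, an example of Bressan [2] shows that rules obtained by topological separation need not admit limiting or Clarke normals; see Sussmann [17]. Theorem 3.2 exhibits a similar conflict by a different construction.

Section 2 contains the background and the two tools behind the positive result. Section 3 proves the multiplier rule and the counterexample for the KKT approach. Section 4 draws the consequences for the combined KKT and value function approach.

## 2. Preliminaries and preliminary results

Norms are Euclidean, $a^+:=\max\{a,0\}$ componentwise, $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the vector of ones.

### 2.1. Background and stationarity concepts

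A vector $\zeta$ is a *proximal normal* to a set $C$ at $w\in C$ if, for some $c>0$, we have $\langle\zeta,w'-w\rangle\le c\|w'-w\|^2$ for all $w'\in C$. It suffices to check this for $w'$ near $w$.

The *extended normal cone* $N_+(\bar r):=N_+(\bar r;\overline{l(\bar r)})$ consists of all limits of proximal normals to $\overline{l(r_k)}$ at $w_k$, where $r_k\to\bar r$ and $w_k\to\bar r$. We write $\partial$ for the limiting subdifferential, which consists of limits of proximal subgradients, and $\partial^c$ for the Clarke generalized gradient [3, 15]. Both reduce to the gradient for $C^1$ functions.

We call $z$ a *KKT pair* if $(z,u)$ is feasible for (KP) for some $u$. Fix a KKT pair $\bar z$. Let $\Lambda$ be its set of multipliers and let $I:=\{i:g_i(\bar z)=0\}$. Put

$$A:=\nabla_yg(\bar z),\quad B:=\nabla_xg(\bar z),\quad H(u):=\nabla^2_{yy}L(\bar z,u),\quad Q(u):=\nabla_x(\nabla_yL)(\bar z,u).$$

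**Definition 2.1 (Stationarity).** For $\bar u\in\Lambda$ and $\xi=(\xi_x,\xi_y)$, consider the following system in $(\beta,\eta)\in R^m\times R^p$:

$$\begin{gathered}\xi_x+Q(\bar u)^T\beta+B^T\eta=0,\qquad \xi_y+H(\bar u)\beta+A^T\eta=0,\\ \eta_i=0\ \text{ if } i\notin I,\qquad (A\beta)_i=0\ \text{ if }\bar u_i>0 .\end{gathered}\tag{2}$$

Let $I_0:=\{i\in I:\bar u_i=0\}$. As in [18, Definition 3.1], $(\bar z,\bar u)$ is *C-stationary* if there are a unit vector $\lambda\in N_+(F(\bar z))$, a vector $\xi\in\partial\langle\lambda,F\rangle(\bar z)$, and a solution of (2) with $\eta_i(A\beta)_i\ge0$ for $i\in I_0$. It is *M-stationary* if these can be chosen so that, for each $i\in I_0$, either $\eta_i(A\beta)_i=0$ or both factors are positive.

We will obtain the following condition, which implies the M-sign condition:

$$(A\beta)_i\ge0\quad\text{and}\quad\eta_i(A\beta)_i\ge0\qquad(i\in I).\tag{3}$$

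Our assumptions on the lower-level problem are as follows.

- **(A1)** (MFCQ) There is $d$ with $(Ad)_i<0$ for all $i\in I$.
- **(A2)** (SOSC at every multiplier) $\langle v,H(u)v\rangle>0$ for all $u\in\Lambda$ and all nonzero $v\in K$, where
$$K:=\{v:\ (Av)_i\le0\ (i\in I),\ \langle\nabla_yf(\bar z),v\rangle=0\}.$$

For any $u\in\Lambda$, the equation defining $K$ can be written $\langle u,Av\rangle=0$. Thus $K$ is the cone used in [18].

### 2.2. Continuous fields of normals

The next proposition is the only place where we use the dimension of the objective space or the convexity of the preference.

**Proposition 2.1.** *Let $C\subseteq R^N$ be closed and let $O$ be an open ball centered at $r\in C$. Let $E$ be a closed set of unit vectors containing every unit proximal normal to $C$ at points of $O$. If $C$ is convex or $N\le2$, there is a continuous map $\lambda\colon O\setminus C\to E$ with $\langle\lambda(w),w-r\rangle\ge0$ for all $w$.*

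**Proof.** Assume $r=0$. If $C$ is convex, let $\pi$ be the projection onto $C$ and take $\lambda(w)=(w-\pi(w))/\|w-\pi(w)\|$. This works because $\|\pi(w)\|\le\|w\|$ and $\langle w-\pi(w),\pi(w)\rangle\ge0$.

If $N=1$, take $\lambda(w)=\operatorname{sign}w$. This is a proximal normal at the last point of $C$ on the segment from $0$ to $w$.

Let $N=2$. If $E$ is the whole circle, take $\lambda(w)=w/\|w\|$. Otherwise write $\omega(\phi):=(\cos\phi,\sin\phi)$, and call $[a,b]$ a *gap* if $0<b-a<\pi$ and $\omega([a,b])\cap E=\emptyset$. Gaps exist, and their translates by multiples of $2\pi$ are gaps.

*Claim.* Let $[a,b]$ be a gap. No path $\gamma$ in $O\setminus C$ has a continuous argument that starts below $b-\pi/2$ and ends above $a+\pi/2$.

Suppose that $\gamma$ is such a path. For small $\varepsilon>0$, put $q:=-\varepsilon\,\omega((a+b)/2)$ and

$$T:=\{w:\ \langle\omega(a),w-q\rangle\ge0,\ \langle\omega(b),w-q\rangle\ge0\}.$$

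This is the sector with apex $q$ and directions in $[b-\pi/2,a+\pi/2]$, and $0$ is an interior point of it. For small $\varepsilon$, the segment $[q,0]$ misses $\gamma$, and the argument of $\gamma-q$ still passes from below $b-\pi/2$ to above $a+\pi/2$. Hence a subpath of $\gamma$ lies in $T$ and joins its two sides. By the Jordan curve theorem, it separates $q$ from infinity in $T$.

Let $\Theta$ be the component of $T\setminus\gamma$ that contains $q$ and $0$. Choose a closed disc $O'\subset O$ containing $\gamma$ and $q$. Every point of $T\setminus O'$ is joined to infinity in $T\setminus\gamma$ by a ray directed away from $q$, so $\Theta\subseteq O'$. The set $\Theta$ is open in $T$, and its boundary in $T$ lies in $\gamma$, which misses $C$. Hence $C\cap\Theta$ is compact.

Let $w^*$ maximize

$$\psi(w):=\langle\omega(a),w-q\rangle\,\langle\omega(b),w-q\rangle$$

over $C\cap\Theta$. Since $\psi(w^*)\ge\psi(0)>0$, the point $w^*$ is interior to $T$. It is therefore a local maximizer of the quadratic function $\psi$ on $C$, and $\nabla\psi(w^*)$ is a proximal normal to $C$ at $w^*\in O$. This gradient is a positive combination of $\omega(a)$ and $\omega(b)$, so its direction is not in $E$. The contradiction proves the claim.

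It suffices to define $\lambda$ on each component $\Omega$ of the open set $O\setminus C$. Every loop in $\Omega$ has winding number zero about $0$; otherwise, repeating it in a suitable direction would contradict the claim. So $\Omega$ carries a continuous argument $\theta$. Its range is an open interval $(\theta_0,\theta_1)$, which is bounded by the claim. The claim also gives

$$\text{no gap }[a,b]\text{ satisfies both } b>\theta_0+\pi/2\text{ and } a<\theta_1-\pi/2.\tag{4}$$

Suppose $\theta_1-\theta_0>\pi$, and let $J:=[\theta_0+\pi/2,\theta_1-\pi/2]$. Then $\omega(J)\subseteq E$, since a gap centered at a point of $J$ would violate (4). Let $\phi(w)$ be the point of $J$ nearest to $\theta(w)$.

Suppose instead $\theta_1-\theta_0\le\pi$, and let $J:=[\theta_1-\pi/2,\theta_0+\pi/2]$, whose length is less than $\pi$. Then $\omega(\phi_0)\in E$ for some $\phi_0\in J$, since otherwise a slightly larger interval would be a gap violating (4). Let $\phi(w):=\phi_0$.

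In both cases $\phi$ is continuous and $|\phi(w)-\theta(w)|\le\pi/2$. Take $\lambda=\omega\circ\phi$. □

### 2.3. A fixed-point argument for the KKT system

In this subsection we assume (A1) and (A2) and translate $\bar z$ to $0$. We discard the inactive constraints, which do not affect nearby KKT pairs and receive $\eta_i=0$. Thus $g(0)=0$.

The first lemma is a variant of the classical stability estimate of Robinson [14].

**Lemma 2.1.** *There are $\delta\in(0,1]$, $t_0>0$, and $M$ with the following property. Let $0<t\le t_0$ and $Z_t:=\{z:\|x\|\le\delta t,\ \|y\|\le t\}$. If $z\in Z_t$, $u\ge0$, and $\kappa\ge0$ satisfy*

$$\nabla_yL(z,u)+\kappa y=0,\qquad u_ig_i(z)\ge0\ \ \forall i,\qquad\kappa(t-\|y\|)=0,\tag{5}$$

*then $\|u\|\le M$. If also $g(z)\le0$, then $\|y\|<t$, so that $z$ is a KKT pair with multiplier $u$.*

**Proof.** By (A1) there are a unit vector $d$ and $c>0$ with $(Ad)_i\le-3c$ for all $i$. Require $\delta\|B\|\le c$. If $u_i>0$, then $g_i(z)\ge0$, and for small $t$,

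$$\langle\nabla_yg_i(z),y-td\rangle=g_i(z)-(Bx)_i-t(Ad)_i+o(t)\ge ct .$$

Also $\kappa\langle y,y-td\rangle\ge0$. Multiplying the first equation of (5) by $y-td$ gives $c\sum_iu_i\le2\|\nabla_yf(z)\|$. This proves the bound, which persists when $\delta$ and $t_0$ are decreased.

Suppose that the second assertion fails for all small $\delta$ and $t_0$. Then there are solutions $(z^k,u^k,\kappa_k)$ of (5) with $g(z^k)\le0$, $\|y^k\|=t_k\to0$, and $x^k/t_k\to0$. Along a subsequence, $u^k\to u$, $y^k/t_k\to v$, $\kappa_kt_k\to\bar\kappa\ge0$, and the support of $u^k$ is constant. Since $g_i(z^k)=0$ on this support, we get

$$Av\le0,\qquad\langle u^k,Av\rangle=0,\qquad\nabla_yf(0)+A^Tu+\bar\kappa v=0 .$$

Thus $\langle\nabla_yf(0),v\rangle=-\bar\kappa$. For any $u^0\in\Lambda$, the same number equals $-\langle u^0,Av\rangle\ge0$. Hence $\bar\kappa=0$, $u\in\Lambda$, $v\in K$, and $\langle\nabla_yL(0,u^k),v\rangle=0$. For large $k$,

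$$0\ge-\kappa_k\langle y^k,v\rangle=\langle\nabla_yL(z^k,u^k),v\rangle=t_k\langle v,H(u)v\rangle+o(t_k).$$

This contradicts (A2). □

Let $\Gamma_t$ be the set of KKT pairs in $Z_t$. By Lemma 2.1, $\Gamma_t$ and $\Lambda$ are compact.

The second lemma is in the spirit of Stewart's bound on scaled projections [16].

**Lemma 2.2.** *There is a constant $\chi$ such that $\|\eta\|\le\chi\|A^T\eta\|$ for every pair $(\beta,\eta)$ with $\eta_i(A\beta)_i>0$ whenever $\eta_i\ne0$.*

**Proof.** For each nonzero sign pattern of $\eta$ that occurs, fix one corresponding $\beta$. Every nonzero $\eta'$ in the closure of the cone of vectors with that pattern satisfies $\langle A^T\eta',\beta\rangle>0$. Hence $\|A^T\eta'\|$ has a positive minimum over the unit vectors of this closed cone. There are only finitely many patterns. □

**Proposition 2.2.** *Let $t_\nu\downarrow0$ with $t_\nu\le t_0$, and let $\varepsilon_\nu\to0$. Let $\xi^\nu\colon\Gamma_{t_\nu}\to R^{n+m}$ be continuous maps such that, for some constant $c_1$,*

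$$\|\xi^\nu(z)\|\le c_1,\qquad\langle\xi^\nu(z),z\rangle\ge-\varepsilon_\nu t_\nu\qquad\forall z\in\Gamma_{t_\nu}.$$

*Then there are points $z^\nu\in\Gamma_{t_\nu}$ and a cluster point $\xi$ of $\xi^\nu(z^\nu)$ such that (2)–(3) is solvable for some $\bar u\in\Lambda$.*

**Proof.** By (A2) and compactness, there is $c_0>0$ with $\langle v,H(u)v\rangle\ge c_0\|v\|^2$ for $v\in K$ and $u\in\Lambda$. Fix $\rho>c_1/c_0$.

*Step 1: a fixed point.* Fix $\nu$ and write $t=t_\nu$. Extend $\xi^\nu$ continuously to $Z_t$ with the same bound. For $k=1,2,\dots$, define

$$u(z):=k\,g(z)^+,\qquad\eta_i(z,\beta):=k\min\{(A\beta)_i,\,u_i(z)\}.\tag{6}$$

On the product of balls $Z_t\times\{\|\beta\|\le\rho\}$, consider the continuous map

$$\Phi(x,y,\beta):=\big(\xi^\nu_x(z)+Q(u)^T\beta+B^T\eta,\ \ \nabla_yL(z,u),\ \ \xi^\nu_y(z)+H(u)\beta+A^T\eta\big).$$

Let $\Pi$ be the projection onto this product. By Brouwer's theorem, $\Pi\circ(\mathrm{id}-\Phi)$ has a fixed point. At that point,

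$$\xi^\nu_x(z)+Q(u)^T\beta+B^T\eta+\kappa_1x=0,\tag{7}$$

$$\nabla_yL(z,u)+\kappa_2y=0,\tag{8}$$

$$\xi^\nu_y(z)+H(u)\beta+A^T\eta+\kappa_3\beta=0.\tag{9}$$

Here each $\kappa_j\ge0$ vanishes unless the corresponding variable lies on the boundary of its ball.

By (6), (8), and Lemma 2.1, $\|u\|\le M$. By (6), $\eta_i(A\beta)_i>0$ whenever $\eta_i\ne0$. Multiplying (9) by $\beta$ therefore gives $\kappa_3\rho\le\|\xi^\nu_y(z)+H(u)\beta\|$. It follows that $\kappa_3$ and $A^T\eta$ are bounded independently of $k$ and $\nu$. By Lemma 2.2, so is $\eta$. For fixed $\nu$, equations (7) and (8) then bound $\kappa_1$ and $\kappa_2$.

*Step 2: the limit $k\to\infty$.* Take a cluster point of these solutions, and denote its $z,u,\beta,\eta$ components by $z^\nu,u^\nu,\beta^\nu,\eta^\nu$. It satisfies (7)–(9) with the same conditions on the $\kappa_j$. From (6) and the bounds we obtain

$$g(z^\nu)\le0,\qquad u_i^\nu g_i(z^\nu)=0,\qquad\min\{(A\beta^\nu)_i,u^\nu_i\}=0,\tag{10}$$

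$$(A\beta^\nu)_i>0\ \Rightarrow\ \eta^\nu_i\ge0,\qquad g_i(z^\nu)<0\ \Rightarrow\ \eta^\nu_i\le0 .\tag{11}$$

By Lemma 2.1, $z^\nu\in\Gamma_{t_\nu}$ and $\nabla_yL(z^\nu,u^\nu)=0$.

*Step 3: the limit $\nu\to\infty$.* Along a subsequence, $(u^\nu,\beta^\nu,\eta^\nu,\xi^\nu(z^\nu))\to(\bar u,\beta,\eta,\xi)$ with $\bar u\in\Lambda$. By (10) and (11), condition (3) holds, and $(A\beta)_i=0$ whenever $\bar u_i>0$. In particular, $-\beta\in K$.

Multiplying (9) by $\beta^\nu$ and passing to the limit gives $c_0\|\beta\|^2\le c_1\|\beta\|$. Thus $\|\beta^\nu\|<\rho$ and $\kappa_3=0$ for large $\nu$. This proves the second equation of (2).

For the first equation we must show that

$$h^\nu:=\xi_x^\nu(z^\nu)+Q(u^\nu)^T\beta^\nu+B^T\eta^\nu$$

tends to zero. By (7), $\langle h^\nu,x^\nu\rangle=-\delta t_\nu\|h^\nu\|$. Adding the inner product of (9) with $y^\nu$ yields

$$-\delta t_\nu\|h^\nu\|=\langle\xi^\nu(z^\nu),z^\nu\rangle+\langle\beta^\nu,Q(u^\nu)x^\nu+H(u^\nu)y^\nu\rangle+\langle\eta^\nu,Bx^\nu+Ay^\nu\rangle .$$

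The first term on the right is at least $-\varepsilon_\nu t_\nu$. For the second, expand $\nabla_yL(z^\nu,u^\nu)=0$ at $z=0$ to get

$$Q(u^\nu)x^\nu+H(u^\nu)y^\nu=A^T(\bar u-u^\nu)+o(t_\nu).$$

By (10), the second term equals $\langle A\beta^\nu,\bar u\rangle+o(t_\nu)$, and $\langle A\beta^\nu,\bar u\rangle\ge0$. The third term equals $\langle\eta^\nu,g(z^\nu)\rangle+o(t_\nu)$, and $\langle\eta^\nu,g(z^\nu)\rangle\ge0$ by (11). Hence $\delta t_\nu\|h^\nu\|\le o(t_\nu)$, as required. □

## 3. The KKT approach

We first prove the multiplier rule.

**Theorem 3.1.** *Let $\bar z$ be a KKT pair satisfying (A1) and (A2), let $F$ be Lipschitz near $\bar z$, and let $\prec$ be closed around $\bar r:=F(\bar z)$. Assume that*

$$\text{no KKT pair } z \text{ near }\bar z\text{ satisfies } F(z)\prec\bar r.\tag{12}$$

*Assume also that $N\le2$ or that $\prec$ is convex around $\bar r$. Then there are $\bar u\in\Lambda$, a unit vector $\lambda\in N_+(\bar r)$, and $\xi\in\partial^c\langle\lambda,F\rangle(\bar z)$ for which (2)–(3) is solvable. In particular, if $F$ is $C^1$, then $(\bar z,\bar u)$ is M-stationary.*

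Condition (12) holds at a local solution of (BLPP) whenever every nearby KKT pair satisfies $y\in S(x)$.

**Proof.** Let $\bar z=0$. Let $E_\nu$ be the set of unit vectors at distance at most $1/\nu$ from some unit vector of $N_+(\bar r)$. By the definition of $N_+$ and compactness of the sphere, there is $\varrho_\nu>0$ with the following property: if $\|r-\bar r\|<\varrho_\nu$, then $E_\nu$ contains every unit proximal normal to $\overline{l(r)}$ at points within distance $\varrho_\nu$ of $r$.

Choose $t_\nu\downarrow0$ sufficiently fast. By (H1), choose $r_\nu\prec\bar r$ with $\|r_\nu-\bar r\|\le t_\nu^2<\varrho_\nu$, and put $C_\nu:=\overline{l(r_\nu)}$. Then $r_\nu\in C_\nu$ by (H1), and $C_\nu\subseteq l(\bar r)$ by (H2). By (12) and the choice of $t_\nu$, the set $F(\Gamma_{t_\nu})$ misses $C_\nu$ and lies in the open ball of radius $\varrho_\nu$ about $r_\nu$. Composing the map of Proposition 2.1 with $F$ gives a continuous $\lambda^\nu\colon\Gamma_{t_\nu}\to E_\nu$ with

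$$\langle\lambda^\nu(z),F(z)-\bar r\rangle\ge-t_\nu^2 .$$

Let $F^\nu$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $t_\nu^2$ about $0$. Put

$$J^\nu(z):=\int_0^1\nabla F^\nu(sz)\,ds .$$

The maps $J^\nu$ are continuous and uniformly bounded, and

$$J^\nu(z)z=F^\nu(z)-F^\nu(0)=F(z)-\bar r+O(t_\nu^2).$$

Therefore Proposition 2.2 applies to $\xi^\nu(z):=J^\nu(z)^T\lambda^\nu(z)$. Along a subsequence, $\xi^\nu(z^\nu)\to\xi$, where (2)–(3) is solvable for $\xi$ and some $\bar u\in\Lambda$. We may assume that $\lambda^\nu(z^\nu)$ converges to a unit vector $\lambda\in N_+(\bar r)$.

Then $J^\nu(z^\nu)^T\lambda\to\xi$. The vector $J^\nu(z^\nu)^T\lambda$ is an average of gradients of $\langle\lambda,F\rangle$ at points within distance $O(t_\nu)$ of $0$. The Clarke generalized gradient is upper semicontinuous with compact convex values, so $\xi\in\partial^c\langle\lambda,F\rangle(0)$. □

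We now show that the restriction on $N$ is sharp. The utility below is nonnegative on two opposite orthants, while its subgradients lie in six segments. The lower-level problem will keep the objective vector in these orthants by means of terms that do not affect second derivatives at the origin.

For $w\in R^3$, let $w_{(1)}\le w_{(2)}\le w_{(3)}$ be its ordered components and let $\sigma(w)$ be their sum. Define

$$U_0(w):=-\max_j|3w_j-2\sigma(w)|,\qquad U(w):=\max\{10w_{(1)},\ -10w_{(3)},\ U_0(w)\}.\tag{13}$$

The function $U$ is continuous, piecewise linear, even, and positively homogeneous. Let $D_j$ be the segment from $10e_j$ to $3e_j-2\cdot\mathbf 1$, and put $D:=\bigcup_{j=1}^3(D_j\cup-D_j)$. We will use the following property:

$$\text{if }\zeta\in\pm D_j,\text{ then }|\zeta_j|\ge1\text{ and the other two components of }\zeta\text{ are equal.}\tag{14}$$

**Lemma 3.1.** *We have $U\ge0$ on $R^3_+\cup R^3_-$, and $\partial U(w)\subseteq D$ for every $w$. The preference defined by $w\prec r\iff U(w)<U(r)$ is closed around every point, and $N_+(0)\subseteq R_+D$.*

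**Proof.** The first assertion is immediate from (13). For the second, put $h(w):=w_{(1)}+4w_{(2)}+w_{(3)}$. We have

$$U_0=\min\{3w_{(1)}-2\sigma,\ 2\sigma-3w_{(3)}\},$$

and the second entry minus the first equals $h$.

Let $w\ne0$ and $h(w)\le0$. Then $w_{(1)}<0$ and $w_{(3)}\le-5w_{(1)}$, so

$$U_0(w)=2w_{(1)}+2w_{(2)}-w_{(3)}\ge9w_{(1)}>10w_{(1)} .$$

Replacing $w$ by $-w$ shows that $U_0(w)>-10w_{(3)}$ if $w\ne0$ and $h(w)\ge0$.

Let $\varphi_j(w):=\max\{10w_j,\ 3w_j-2\sigma(w)\}$. These inequalities give the following descriptions of $U$ in a neighborhood of any nonzero point:

- if $h>0$ at the point, then $U=\max\{10w_{(1)},3w_{(1)}-2\sigma\}=\min_j\varphi_j(w)$;
- if $h<0$ at the point, then $U=\min_j\varphi_j(-w)$;
- if $h=0$ at the point, then $U=U_0=\min_{j,\pm}\pm(3w_j-2\sigma)$.

In each case $U$ is locally a minimum of convex functions whose subgradients lie in $D$. A proximal subgradient of such a minimum is a subgradient of each active function, so it lies in $D$.

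At $0$ there is no proximal subgradient, because $U$ is positively homogeneous and equals $-3$ at both points $\pm(1,-1,0)$. Since $D$ is closed, $\partial U\subseteq D$ everywhere.

As $0\notin D$, the function $U$ has no local minimizer. Hence $\overline{l(r)}=\{w:U(w)\le U(r)\}$, and (H1) and (H2) follow.

For a Lipschitz function with $0\notin\partial U(w)$, the limiting normal cone to $\{U\le U(w)\}$ at $w$ lies in $R_+\partial U(w)$ [15, Proposition 10.3]. At points with $U(w)<U(r)$, the only normal to $\overline{l(r)}$ is $0$. So all proximal normals to all sets $\overline{l(r)}$ lie in the closed cone $R_+D$. □

**Theorem 3.2.** *There are a linear map $F\colon R^3\times R^{12}\to R^3$ and a polynomial $f$, convex and quadratic in $y$, such that the following hold with $g(x,y)=-y$.*

(I) *Each problem $(P_x)$ has a unique solution, characterized by the KKT condition. LICQ holds everywhere, and SOSC holds at $\bar z=0$, whose multiplier is $\bar u=0$.*

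(II) *For the closed preference given by the utility (13), $\bar z$ is a global solution of (BLPP), but $(\bar z,\bar u)$ is not C-stationary.*

(III) *The conclusion of (II) also holds for the single piecewise linear objective $U\circ F$ with the usual order.*

**Proof.** Write $y=(y_{jl})$, where $j\in\{1,2,3\}$ is read modulo $3$ and $l\in\{1,2,3,4\}$. Put

$$s_j(y):=2(y_{j1}-y_{j2}+y_{j3}-y_{j4}),\qquad P_j(x):=x_j(x_{j+1}-x_{j+2})(x_{j+1}+x_{j+2}-x_j),$$

and define

$$F_j(x,y):=x_j+s_{j-1}(y)-s_{j+1}(y),$$

$$f(x,y):=\frac12\sum_{j}\Big[(y_{j1}+y_{j2}-x_j)^2+(y_{j3}+y_{j4}+x_j)^2\Big]+\sum_j\big(\|x\|^2s_j(y)-P_j(x)\big)^2 .$$

(I) Convexity and LICQ are clear, so the KKT condition characterizes $S(x)$. For $y\ge0$, the first part of $f$ is at least $\|x\|^2/2$, with equality exactly when

$$y_{j1}+y_{j2}=x_j^+,\qquad y_{j3}+y_{j4}=(-x_j)^+\qquad(j=1,2,3).\tag{15}$$

Under (15), $s_j(y)$ ranges over $[-2|x_j|,2|x_j|]$, and its value determines $y_{j1},\dots,y_{j4}$.

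The last two factors of $P_j$ are inner products of $x$ with orthogonal vectors of lengths $\sqrt2$ and $\sqrt3$. Hence

$$|P_j(x)|\le\tfrac{\sqrt6}{2}\,|x_j|\,\|x\|^2\le2|x_j|\,\|x\|^2 .$$

Both parts of $f$ can thus be minimized simultaneously. For $x\ne0$, the unique solution $y(x)$ is given by (15) and $s_j=P_j(x)/\|x\|^2$. Also $y(0)=0$.

Since $\nabla f(0)=0$, we have $\bar u=0$ and $K=R^{12}_+$. The second part of $f$ is homogeneous of degree six, so it does not contribute to second derivatives at $0$. Therefore

$$\langle v,H(0)v\rangle=\sum_j\big[(v_{j1}+v_{j2})^2+(v_{j3}+v_{j4})^2\big]>0\qquad\text{for }0\ne v\ge0 .$$

(II) Direct expansion gives $P_{j-1}-P_{j+1}=\sigma(x)x_j^2-x_j\|x\|^2$. Thus, for $x\ne0$,

$$F(x,y(x))=\frac{\sigma(x)}{\|x\|^2}\,(x_1^2,x_2^2,x_3^2)\in R^3_+\cup R^3_- .$$

By Lemma 3.1, $U\circ F\ge0=U(F(0))$ on the feasible set. So $0$ is a global solution.

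Suppose it is C-stationary. By Lemma 3.1, $\xi=\nabla F^T\lambda$, where $\lambda$ is a positive multiple of an element of $\pm D_j$ for some $j$. By (14), $\lambda_j\ne0$ and $\lambda_{j+1}=\lambda_{j-1}$. The coefficient of $s_j$ in $\langle\lambda,F\rangle$ is $\lambda_{j+1}-\lambda_{j-1}=0$. Hence the $y_{jl}$-components of $\xi$ vanish, while its $x_j$-component is $\lambda_j$.

Put $b:=\beta_{j1}+\beta_{j2}$ and $b':=\beta_{j3}+\beta_{j4}$. The corresponding rows of (2) are

$$\lambda_j-b+b'=0,\qquad\eta_{j1}=\eta_{j2}=b,\qquad\eta_{j3}=\eta_{j4}=b' .$$

Every index belongs to $I_0$, and $A\beta=-\beta$. The C-sign condition therefore gives

$$0\ge\sum_{l}\eta_{jl}\beta_{jl}=b^2+(b')^2 .$$

So $b=b'=0$ and $\lambda_j=0$, a contradiction.

(III) We showed above that $0$ minimizes $U\circ F$ on the feasible set. The chain rule [15, Theorem 10.6] gives $\partial(U\circ F)(0)\subseteq\nabla F^TD$. The calculation in (II) excludes every such $\xi$. □

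**Corollary 3.1.** *Fix $N\ge1$. Consider all problems (BLPP) with $F$ of class $C^1$ and a closed preference on $R^N$. Consider their local solutions at which the lower-level LICQ and SOSC hold and near which the KKT condition characterizes $S(x)$. All such solutions are M-stationary if and only if $N\le2$. The same equivalence holds for C-stationarity.*

**Proof.** LICQ implies (A1) and makes $\Lambda$ a singleton, so Theorem 3.1 applies when $N\le2$. For $N\ge3$, use Theorem 3.2 with $N-3$ additional zero objectives on which the utility does not depend. □

**Remark 3.1.** With four objectives, the utility in the counterexample can be made strictly increasing in every component. Put

$$\tilde U(w):=U(w_1-w_4,\,w_2-w_4,\,w_3-w_4)+11\sum_{i=1}^4w_i,\qquad\tilde F:=(F,0)-\tfrac14\sigma(F)\mathbf 1 .$$

Then $\tilde U\circ\tilde F=U\circ F$. Every subgradient of $\tilde U$ has the form $\lambda=(\zeta,-\sigma(\zeta))+11\cdot\mathbf 1$ with $\zeta\in D$. Such a vector satisfies $\lambda\ge\mathbf 1$ and $\langle\lambda,\tilde F\rangle=\langle\zeta,F\rangle$, so the same proof applies. We have not determined whether three objectives suffice for a strictly increasing utility.

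**Remark 3.2.** Without LICQ, the restrictions in Theorem 3.1 are needed even for one linear objective. In each example below, the KKT condition characterizes $S(x)$ and the objective vanishes on the feasible set.

(i) *SOSC cannot be omitted at even one multiplier.* This is shown by (1).

(ii) *The multiplier cannot be prescribed.* Let the lower level minimize $\tau$ subject to $(s-x)^2\le\tau$ and $(s-x)^2+s^2\le\tau$, and let $F=2s-x$. The lower-level solution has $s=x/2$. At the origin, (A1) and (A2) hold and $\Lambda=\{u\ge0:u_1+u_2=1\}$. System (2) requires $-1-2\beta_s=0$ and $2+2(1+\bar u_2)\beta_s=0$. This forces $\bar u=(0,1)$.

(iii) *MFCQ cannot be omitted.* Let $f=y^2/2$, $g=x^3(x-y)$, and $F=y-x$. Then $S(x)=\{x\}$, and (A2) holds at the origin. The first equation of (2) reads $-1=0$ for every multiplier.

**Remark 3.3.** The conclusion of Theorem 3.1 cannot be strengthened to P- or S-stationarity in the sense of [18], both of which require a solution of (2) with $\eta_i\ge0$ on $I_0$. Take

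$$f=\tfrac12(y_1+y_2-x)^2+x^2y_1,\qquad g=-y,\qquad F=-y_1 .$$

Then $S(x)=\{(0,x^+)\}$, so the origin is a global solution. LICQ and SOSC hold there, but (2) forces $\eta_1=-1$.

Under the Guignard condition for complementarity constraints, local minimizers of smooth scalar objectives are P-stationary (Harder [9, Proposition 3.1]). That condition therefore fails here, and so does the stronger error bound condition. Thus Theorem 3.1 cannot be obtained by verifying either of them.

## 4. The combined KKT and value function approach

When KKT pairs need not be lower-level optimal, Ye and Zhu [19] add the constraint $f(x,y)\le V(x)$ to (KP), where $V(x)$ is the optimal value of $(P_x)$. This combined problem is *partially calm* at $(\bar z,u)$ if, for some $\mu>0$, the point $(\bar z,u)$ is a local solution of (KP) with the objective

$$F_\mu:=F+\mu(f-V)\mathbf 1$$

(see [18, Definition 4.1]). Theorem 4.1(II)(iv) of [18] derives a stationarity condition from partial calmness and SOSC. For the Pareto preference, we obtain the following corrected form.

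**Theorem 4.1.** *Let $\bar z$ be a local solution of (BLPP) for the Pareto preference on $R^N$. Suppose that $F$ is $C^1$, that $V$ is Lipschitz near $\bar x$, and that (A1) and (A2) hold. Suppose also that the combined problem is partially calm at $(\bar z,u)$ for every $u\in\Lambda$. Then (2)–(3) is solvable for some $\bar u\in\Lambda$ and some*

$$\xi\in\nabla F(\bar z)^T\lambda+\mu'\big[\nabla f(\bar z)-\partial^cV(\bar x)\times\{0\}\big],$$

*where $\lambda\ge0$, $\|\lambda\|=1$, and $\mu'\ge0$.*

**Proof.** By (A1), $\bar z$ is a KKT pair. Cover the compact set $\{\bar z\}\times\Lambda$ by finitely many of the open neighborhoods given by partial calmness. Let $\mu$ be the largest of the corresponding parameters. Since $f-V\ge0$ at KKT pairs, this $\mu$ works on each of these neighborhoods.

By Lemma 2.1, the multipliers of KKT pairs near $\bar z$ are bounded, so they approach $\Lambda$ as $z\to\bar z$. Hence (12) holds for $F_\mu$. The Pareto preference is convex and has $N_+=R^N_+$. Apply Theorem 3.1 to $F_\mu$ and put $\mu':=\mu\sum_i\lambda_i$. □

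**Remark 4.1.** Theorem 4.1 does not extend to all closed preferences, with $\lambda\in N_+(F(\bar z))$, even under LICQ. In Theorem 3.2 we have $V(x)=\|x\|^2/2$, and $f=V$ at every KKT pair, so partial calmness holds. Since $\nabla f(0)=0$ and $\nabla V(0)=0$, the value function term vanishes. The stationarity system is then the one shown to be unsolvable in Theorem 3.2(II).
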